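# Sharp Approximation Thresholds for Smoothed Learning from Positive Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In smoothed positive-only learning, the learner sees positive examples from an unknown distribution $\mathcal D^\star$. It also sees unlabeled examples from a reference distribution $\mathcal D$ satisfying $\mathcal D^\star(S)\le \mathcal D(S)^{1/q}/\sigma$. Lee, Mehrotra, and Zampetakis (STOC 2026) learn a target of mass at least $\alpha$ to error $\varepsilon$ in time polynomial in $d^k$. They require a degree-$k$ approximating polynomial that is bounded below and has $L_1(\mathcal D)$-error about $(\alpha\sigma\varepsilon)^{8q^2+5q}$.

We determine the accuracy that is actually needed.

1. Error $\alpha^q(c\sigma\varepsilon)^{q^2+q}$ suffices, for an absolute constant $c$. When $q=1$, the polynomial need not be bounded below. We also give thresholds for approximation under $\mathcal D^\star$ alone and for approximation from above.
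2. Each threshold is optimal. If $c$ is replaced by a larger absolute constant, then $\Omega(2^{d/2})$ samples are needed, even at constant degree.
3. For sets of bounded Gaussian surface area, our running time matches a new statistical query (SQ) lower bound, up to logarithmic factors in the exponent.

We also address their question about black-box reductions to agnostic learning. For agnostic learners specific to the marginal $\mathcal D$, no efficient reduction exists in general. One does exist for SQ learners when $q=1$.

## 1 Introduction

In many classification problems, only members of the target class are ever recorded. The PAC version of this problem is due to Natarajan [Nat87], and in the worst case it is unsolvable even for halfplanes. Lee, Mehrotra, and Zampetakis [LMZ26a] showed that unlabeled data from a rough proxy for the true distribution removes this obstacle. Their main algorithmic theorem turns low-degree $L_1$-approximation of the target into an efficient learner.

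The accuracy demanded of the approximation is the dominant cost in that theorem. The degree is typically polynomial in the inverse accuracy, and it appears in the exponent of the running time. For sets of Gaussian surface area $\Gamma$ under the standard notion of smoothness, for instance, the resulting time is $d^{\widetilde O(\Gamma^2/(\alpha\sigma\varepsilon)^{26})}$. This leads to our main question.

> *How well, and in what sense, must polynomials approximate a concept for it to be efficiently learnable from positive samples?*

**Our Contribution.** We find the required accuracy for three forms of approximation, up to a constant rescaling of $\varepsilon$. In the example above, the time becomes $d^{\widetilde O(\Gamma^2/(\alpha^2\sigma^4\varepsilon^4))}$, and SQ algorithms cannot improve this exponent beyond logarithmic factors.

**Roadmap.** The rest of this section gives the model, an informal account of the results, and related work. Section 2 collects standard facts. Section 3 states the theorems, Section 4 proves them, and Section 5 gives an application.

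### 1.1 Smoothed Positive-Only Learning

Let $\mathcal D^\star$ be a distribution on $\mathcal X\subseteq\mathbb R^d$, and let $H^\star$ be a target set with indicator $h^\star$. The learner can sample from $\mathcal P^\star=\mathcal D^\star(\cdot\mid H^\star)$ and from a reference distribution $\mathcal D$. It must output $\widehat H$ with error $\mathcal D^\star(\widehat H\triangle H^\star)\le\varepsilon$. Both assumptions below are from [LMZ26a].

**Assumption 1 (Smoothness).** For known $\sigma\in(0,1]$ and $q\ge1$, every measurable $S$ satisfies $\mathcal D^\star(S)\le\mathcal D(S)^{1/q}/\sigma$.

**Assumption 2 (Positive Mass).** $\mathcal D^\star(H^\star)\ge\alpha$ for a known $\alpha>0$.

The case $q=1$ is the bounded density ratio used in smoothed online learning.

### 1.2 Our Main Results

**Informal Theorem 1.1 (see Theorems 3.1 and 3.2).** *Suppose a polynomial $p$ of degree $k$ approximates $h^\star$ as in row (I), (II), or (III) of Table 1. Then $H^\star$ can be learned in time $\mathrm{poly}(d^k,(\sigma\varepsilon)^{-q})$ from $\widetilde O(d^k/\varepsilon)$ positive samples. None of the three thresholds can be relaxed.*

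| | Condition on $p$ | Measure | Permitted $L_1$-error | At $q=1$ |
|---|---|---|---|---|
| [LMZ26a] | bounded below | $\mathcal D$ | $(\alpha\sigma\varepsilon)^{8q^2+5q}$ | $(\alpha\sigma\varepsilon)^{13}$ |
| (I) | bounded below on $H^\star$; **none if $q=1$** | $\mathcal D$ | $\alpha^q(\sigma\varepsilon)^{q^2+q}$ | $\alpha\sigma^2\varepsilon^2$ |
| (II) | $p\le1$ | $\mathcal D^\star$ | $\alpha\sigma^q\varepsilon^{q+1}$ | $\alpha\sigma\varepsilon^2$ |
| (III) | $p\ge1$ on $H^\star$ | $\mathcal D$ | $(\sigma\varepsilon)^q$ | $\sigma\varepsilon$ |

*Table 1. Constant factors multiplying $\varepsilon$ are omitted.*

Row (I) directly strengthens the theorem of [LMZ26a]. Row (II) assumes nothing about the reference beyond smoothness. Row (III) covers every class with sandwiching polynomials and does not need Assumption 2.

Theorem 3.3 gives the matching SQ lower bound for Gaussian surface area. Theorem 3.4 concerns Open Problem 1 of [LMZ26a], which asks for a black-box reduction to agnostic learning.

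### 1.3 Technical Overview

**The difficulty.** The program in [LMZ26a] looks for a set of small reference mass that covers the positives. Comparing its solution with $H^\star$ shows that the solution is not much larger than $H^\star$. It does not show that the solution lies inside $H^\star$, because $\mathcal D$ may have mass where $\mathcal D^\star$ has none. That paper therefore intersects the solutions of $(\sigma\varepsilon)^{-q}$ successive programs.

**Our approach.** We minimize a weighted hinge loss over polynomials $f$, where a large value of $f$ means "reject." We compare the minimizer $f$ with the *sum* $f+(1-p)$. Up to approximation error, the sum rejects everything that $f$ rejects and also all negatives, at no further cost on the positives. Optimality therefore forces $f$ to reject almost all negatives already. One linear program gives constant success probability.

**Why the exponent is $q(q+1)$.** Smoothness can be exploited twice. A negative region of true mass $\varepsilon$ may have reference mass only $\kappa\approx(\sigma\varepsilon)^q$. To make it resemble the positive regions around it, an adversary scatters positive points of true mass $\alpha\varepsilon\kappa$ inside it. These points need reference mass only $(\alpha\sigma\varepsilon\kappa)^q$, so an approximating polynomial with that much error can ignore them.

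### 1.4 Takeaways and Open Problems

Under standard smoothness, ordinary $L_1$-approximation is enough for positive-only learning, just as it is for agnostic learning. For $q>1$ we weaken the dependence on the lower bound for $p$, but we do not remove it.

**Open Problem 1.** For $q>1$ and a general reference, what is the best running time under $L_1(\mathcal D)$-approximation with no range condition?

### 1.5 Related Work

**Smoothed Positive-Only Learning.** To our knowledge, [LMZ26a] gives the best previous general guarantee for arbitrary references. For a Gaussian reference, Diakonikolas, Iakovidis, Kane, and Ma [DIKM26] give algorithms and SQ lower bounds in terms of moment matching. Their general upper and lower bounds use different accuracy and smoothness parameters, whereas Theorem 3.3 uses the same parameters on both sides. For intersections of $t$ halfspaces with fixed $\alpha,\sigma,q$, they obtain dimension dependence $d^{O(\log(t/\varepsilon))}$, which we do not improve.

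**Polynomial Regression and Filtering.** Our objective is an unregularized form of the biased SVM [LDLLY03]. Linear programming over approximating polynomials goes back to [KKMS08], and to [KT14] for one-sided approximation. Inequalities resembling Lemma 4.1 are obtained by iterative filtering in [KSTV25, CGKSV26], under a hypercontractivity assumption that we do not need. A hinge-loss minimizer is also compared with an additive perturbation of itself in recent work on robust halfspace learning [Hyp26].

**Lower Bounds and Reductions.** Our hidden cell is in the spirit of the lower bounds for learning with abstention in [GKKM20]. A birthday argument like ours appears in domain adaptation [BU12]. The SQ bound uses the hidden-direction method of [DKS17], which [DKPZ24] applied to truncation. The positive part of Theorem 3.4 combines Denis's simulation of statistical queries [Den98] with an iteration like those of [KK21, LMZ26a].

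## 2 Preliminaries

**Notation.** Write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. For a distribution $\mu$, let $\mu|_S$ be $\mu$ conditioned on $S$. For a sample $U$, the symbols $\mathbb E_U$ and $\Pr_U$ denote empirical averages. Let $N=\binom{d+k}{k}$ be the dimension of the space of polynomials of degree at most $k$. Their threshold functions have VC dimension at most $N$. Running times suppress polynomial dependence on the bit length of the samples.

**Fact 2.1 (Relative VC Bound; [BBL05, Section 5.1.2]).** *Let $\mathcal F$ have VC dimension at most $N$, and let $\eta\in(0,1/2)$. A sample $U$ from $\mu$ of size $O((N/\eta)\log(1/\eta))$ suffices for the following to hold with probability $0.99$: every $F\in\mathcal F$ has $\mu(F)\le2\Pr_U[F]+\eta$.*

**Gaussian Space.** The Gaussian surface area of a set is its outer Minkowski content under $\mathcal N(0,I)$. For the polyhedral sets used below, it is the integral of the Gaussian density over the boundary.

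**Fact 2.2 ([LMZ26b, Theorem 1]).** *For $\zeta\in(0,1/2)$, a set of Gaussian surface area at most $\Gamma$ is approximated within $\zeta$ in $L_1(\mathcal N(0,I))$ by a non-negative polynomial of degree $O(\Gamma^2\zeta^{-2}\log(1/\zeta))$.*

**Fact 2.3 ([CW01]).** *There is an absolute constant $K_1$ such that, under the Gaussian measure, every nonzero polynomial $u$ of degree at most $\ell$ satisfies $\Pr[|u|\le\theta\|u\|_2]\le K_1\ell\,\theta^{1/\ell}$ for all $\theta>0$.*

## 3 Learning Models and Main Results

### 3.1 Statistical Queries and Black-Box Reductions

An *SQ algorithm with tolerance $\tau$* accesses each input distribution only through expectations of $[-1,1]$-valued functions, reported within $\tau$.

An *agnostic learner for $\mathcal H$ under $\mathcal D$* is given a distribution on $\mathcal X\times\{\pm1\}$ with marginal $\mathcal D$. With probability $2/3$, it returns a hypothesis whose error exceeds the best in $\mathcal H$ by at most a specified $\xi$. It promises nothing on other marginals.

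A *black-box reduction* receives positive and reference samples and has two oracles. The first evaluates any member of an indexed class $\{H_s\}$ at any point. The second runs an agnostic learner on any nonempty labeled sample. The *cost* counts samples, evaluations, and examples passed to the learner, including those used to classify one test point.

### 3.2 Main Results

Define $\gamma=(\sigma\varepsilon/3)^q$ and
$$
\zeta_1(c)=\alpha^q(c\sigma\varepsilon)^{q(q+1)},\qquad
\zeta_2(c)=\alpha\sigma^q(c\varepsilon)^{q+1},\qquad
\zeta_3(c)=(c\sigma\varepsilon)^q .
$$

**Theorem 3.1 (Efficient Learning).** *Let Assumption 1 hold, let $\varepsilon,\delta\in(0,1/2)$, and set $c=10^{-3}$. Suppose a polynomial $p$ of degree at most $k$ satisfies one of the following.*

- **(I)** *Assumption 2 holds, $p\ge-C$ on $H^\star$ for some $C\ge0$, and $\mathbb E_{\mathcal D}|p-h^\star|\le\zeta_1(c)/(C+1)^{q-1}$. If $q=1$, the condition $p\ge-C$ is not required.*
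- **(II)** *Assumption 2 holds, $p\le1$ on $\mathcal X$, and $\mathbb E_{\mathcal D^\star}|p-h^\star|\le\zeta_2(c)$.*
- **(III)** *$p\ge1$ on $H^\star$, and $\mathbb E_{\mathcal D}|p-h^\star|\le\zeta_3(c)$.*

*Then Algorithm 1, given only $k,\varepsilon,\delta,\sigma,q$, has error at most $\varepsilon$ with probability at least $1-\delta$. It uses*
$$
O\!\Big(\frac N\varepsilon\log\frac1\varepsilon\log\frac1\delta\Big)\text{ positive samples}
\quad\text{and}\quad
O\!\Big(\frac N\gamma\log\frac1\gamma\log\frac1\delta\Big)\text{ reference samples,}
$$
*and it runs in time $\mathrm{poly}(N,1/\gamma)\log(1/\delta)$.*

In comparison, [LMZ26a] requires $p\ge-C$ everywhere and error $\zeta\le(C+1)^{-4q}\,O(\alpha\sigma\varepsilon)^{8q^2+5q}$. It uses $\mathrm{poly}(d^k,1/\zeta,\log(1/\delta))$ samples of each kind.

In the next two theorems, fix $q\ge1$, $\sigma\le1/16$, $\alpha\le1/2$, and $\varepsilon\le1/128$. The dimension $d$ is sufficiently large in terms of the other parameters. To *learn* means to reach error $\varepsilon$ with probability $2/3$. The learner may know $\mathcal D$.

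**Theorem 3.2 (The Thresholds Are Optimal).** *Let $\mathcal D$ be uniform on $\{\pm1\}^d$. There is $k=O(q\log(1/(\sigma\varepsilon)))$ with the following property. Take any one of (I) with $C=0$, (II), or (III), and replace $c$ by $256$. Every algorithm that learns all instances satisfying this condition and Assumptions 1 and 2 needs $\Omega(2^{d/2})$ positive samples. The implied constant depends only on $q,\sigma,\alpha,\varepsilon$.*

**Theorem 3.3 (Gaussian Surface Area).** *Let $\mathcal D=\mathcal N(0,I_d)$. Consider targets of Gaussian surface area at most $\Gamma$, where $\Gamma\ge4$, under Assumptions 1 and 2. Put*
$$
k^\star=\frac{\Gamma^2}{\alpha^{2q}(\sigma\varepsilon)^{2q(q+1)}} .
$$
*Algorithm 1 learns these targets in time $d^{\widetilde O(k^\star)}$. Every SQ algorithm that learns them with $m$ queries of tolerance $\tau$ has $m/\tau^2\ge d^{\widetilde\Omega(k^\star)}$. The notation hides factors polylogarithmic in $k^\star$ and constants depending on $q$.*

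**Theorem 3.4 (Reductions to Agnostic Learning).**

1. *Let Assumptions 1 and 2 hold with $q=1$, and let $H^\star\in\mathcal H$. Suppose $\mathcal H$ has an SQ agnostic learner under $\mathcal D$ with excess error $\xi=\alpha\sigma^2\varepsilon^2/16$ and tolerance $\tau$. Let $t$ bound its running time and the evaluation time of its queries and output. Then $H^\star$ can be learned to error $\varepsilon$, with probability $1-\delta$, in time $\mathrm{poly}(t,1/\tau,1/\xi,\log(1/\delta))$.*
2. *Let $\mathcal D^\star=\mathcal D$ be uniform on $\{\pm1\}^d$, with $d$ large. For every black-box reduction of cost at most $2^{d/8}$, there exist a class of $2^d$ sets of mass $1/2$, an agnostic learner for it under $\mathcal D$ using $O(d/\xi^2)$ samples, and a target in the class, on which the reduction has expected error at least $1/2-2^{-\Omega(d)}$.*

## 4 Proofs of Main Results

### 4.1 Proof of Theorem 3.1 (Efficient Learning)

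**Algorithm 1.** Set $\Lambda=45/\varepsilon$ and $T=\lceil25\ln(1/\delta)\rceil$. Independently for $i=1,\dots,T$:

1. Draw $P$ from $\mathcal P^\star$ and $U$ from $\mathcal D$, with the sizes given by Fact 2.1 for $\eta=1/\Lambda$ and $\eta=\gamma/15$, respectively.
2. Find a polynomial $f_i$ of degree at most $k$ minimizing
$$\mathcal L(f)=\mathbb E_U(1-f)_+ +\Lambda\,\mathbb E_Pf_+ .$$
3. Set $H_i=\{f_i\le1/2\}$.

Return the set $\widehat H$ of points that belong to at least half of the $H_i$.

With one slack variable per sample, Step 2 is a feasible linear program whose objective is non-negative. So a minimizer exists, and the sample and time bounds follow. Correctness rests on the following deterministic lemma.

**Lemma 4.1 (Optimality).** *Let $f$ minimize $\mathcal L$. Then $\Pr_P[f>1/2]\le2/\Lambda$. Moreover, every polynomial $g$ of degree at most $k$ satisfies*
$$
\Pr_U[f\le1/2,\ g\ge1/2]\le2\big(\mathbb E_Ug_-+\Lambda\,\mathbb E_Pg_+\big).
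$$

*Proof.* The first claim follows from $\Lambda\mathbb E_Pf_+\le\mathcal L(f)\le\mathcal L(0)=1$ and Markov's inequality.

For the second, we have pointwise
$$
(1-f-g)_+\le(1-f)_++g_--\tfrac12\mathbf 1\{f\le1/2,\ g\ge1/2\}.
$$
When the indicator is $0$, this is subadditivity of $(\cdot)_+$. When it is $1$, the left side is at most $1/2-f$, which equals the right side. Also $(f+g)_+\le f_++g_+$. Averaging gives
$$
0\le\mathcal L(f+g)-\mathcal L(f)\le\mathbb E_Ug_-+\Lambda\mathbb E_Pg_+-\tfrac12\Pr_U[f\le1/2,\ g\ge1/2].\qquad\square
$$

**Lemma 4.2 (A Sufficient Condition).** *Let Assumption 1 hold. Suppose some polynomial $g$ of degree at most $k$ satisfies*
$$
\mathcal D^\star(\{g<1/2\}\setminus H^\star)\le\varepsilon/3, \tag{1}
$$
$$
\Delta:=\mathbb E_{\mathcal D}g_-+\Lambda\,\mathbb E_{\mathcal P^\star}g_+\le\gamma/300. \tag{2}
$$
*Then Algorithm 1 has error at most $\varepsilon$ with probability at least $1-\delta$.*

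*Proof.* Let $B=\{g\ge1/2\}$. This set does not depend on the samples.

**Step A (One repetition).** By Markov's inequality, the empirical version of $\Delta$ is at most $\gamma/15$ with probability at least $0.95$. Apply Fact 2.1 to the sets $\{f>1/2\}$ under $\mathcal P^\star$, and to the sets $\{f\le1/2\}\cap B$ under $\mathcal D$. Together with Lemma 4.1, this shows that with probability at least $0.9$,
$$
\mathcal P^\star(H_i^c)\le\frac4\Lambda+\frac1\Lambda=\frac\varepsilon9,
\qquad
\mathcal D(H_i\cap B)\le\frac{4\gamma}{15}+\frac\gamma{15}=\frac\gamma3 .
$$
Call such a repetition *good*.

**Step B (The vote).** By Hoeffding's inequality, the number $G$ of good repetitions is at least $3T/4$ with probability at least $1-\delta$. On this event, at every point, at least $G-T/2\ge G/3$ good repetitions agree with the vote. Averaging over the good repetitions gives $\mathcal P^\star(\widehat H^c)\le\varepsilon/3$ and $\mathcal D(\widehat H\cap B)\le\gamma$. Therefore
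$$
\mathcal D^\star(\widehat H\triangle H^\star)
\le\mathcal P^\star(\widehat H^c)+\mathcal D^\star(\widehat H\cap B)+\mathcal D^\star(B^c\setminus H^\star)
\le\frac\varepsilon3+\frac{\gamma^{1/q}}\sigma+\frac\varepsilon3=\varepsilon.\qquad\square
$$

*Proof of Theorem 3.1.* Put $g=1-p$ and $\psi=|p-h^\star|$. Then $g_-\le\psi$ everywhere, $g_+\le\psi$ on $H^\star$, and $\{g<1/2\}\setminus H^\star\subseteq\{\psi>1/2\}$. We use throughout that $(c\sigma\varepsilon)^q=(3c)^q\gamma\le3c\gamma$.

*Case (I).* We have $\mathbb E_{\mathcal D}\psi\le(c\sigma\varepsilon)^{q+1}\le3c^2\gamma$. Thus $\mathcal D(\psi>1/2)\le\gamma$, and smoothness gives (1). Since $g\le C+1$ on $H^\star$, the two assumptions and Hölder's inequality give
$$
\begin{aligned}
\mathbb E_{\mathcal P^\star}g_+
&=\int_0^{C+1}\mathcal P^\star(g>s)\,ds
\le\frac1{\alpha\sigma}\int_0^{C+1}\mathcal D(\psi>s)^{1/q}\,ds\\
&\le\frac{(C+1)^{1-1/q}\,(\mathbb E_{\mathcal D}\psi)^{1/q}}{\alpha\sigma}
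\le c\varepsilon(c\sigma\varepsilon)^q\le3c^2\varepsilon\gamma .
\end{aligned}
$$
For $q=1$, integrate to infinity instead. The second integral then equals $\mathbb E_{\mathcal D}\psi$, so no range condition is used. In both cases $\Delta\le138c^2\gamma\le\gamma/300$.

*Case (II).* Here $g_-=0$ and $\mathbb E_{\mathcal D^\star}\psi\le3c^2\alpha\varepsilon\gamma$. Markov's inequality gives (1), and $\Delta\le(\Lambda/\alpha)\,\mathbb E_{\mathcal D^\star}\psi\le135c^2\gamma\le\gamma/300$.

*Case (III).* Here $g_+=0$ on $H^\star$, so $\Delta\le\mathbb E_{\mathcal D}\psi\le3c\gamma\le\gamma/300$. Condition (1) follows as in Case (I).

Lemma 4.2 completes the proof. $\square$

### 4.2 Proof of Theorem 3.2 (The Thresholds Are Optimal)

We use the same instances for Theorems 3.2 and 3.3, so let $\mathcal D$ be either uniform on $\{\pm1\}^d$ or standard Gaussian.

**Parameters.** Set $\lambda=16\varepsilon\le1/8$. Choose powers of two $\kappa=2^{-b}$ and $v$ with
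$$
2(4\sigma\lambda)^q\le\kappa<4(4\sigma\lambda)^q,\qquad
(8\alpha\sigma\lambda\kappa)^q\le v<2(8\alpha\sigma\lambda\kappa)^q .
$$
Then $b\ge3$, and $\beta:=v/\kappa<16\alpha\sigma\lambda<1/2$. Write $\beta=2^{-r}$. Substituting $\lambda=16\varepsilon$ gives
$$
\kappa\le\zeta_3(256),\qquad2\alpha\lambda\kappa\le\zeta_2(256),\qquad\zeta_1(1)\le v\le\zeta_1(256). \tag{3}
$$

Write $x=(z,y)$, where $z$ consists of the first $b$ coordinates, and let $\nu$ be the law of $y$ under $\mathcal D$. Define
$$
X_0=\{x_1>0\},\qquad X_+=\{x_1\le0,\ x_2>0\},\qquad X_-=\{x_1\le0,\ x_2\le0\}.
$$
The signs of $z$ split $X_0$ into $1/(2\kappa)$ *cells* $Q_j$, each of $\mathcal D$-mass $\kappa$.

**The null instance.** The target is $H_0=X_0\cup X_+$. The true and positive distributions are both
$$\mathcal P_0=(1-\lambda)\,\mathcal D|_{X_+}+\lambda\,\mathcal D|_{X_0}.$$

**The planted instances.** A *pattern* is a set $A$ with $\nu(A)=\beta$, together with a probability density $W\le2/\beta$ relative to $\nu$ that vanishes outside $A$. Given a cell $Q_j$ and a pattern, let $R=\{(z,y)\in Q_j:y\notin A\}$. The target is $H_1=H_0\setminus R$. Obtain $\mathcal P_1$ from $\mathcal P_0$ by multiplying its density on $Q_j$ by $W(y)$. The true distribution is
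$$
\mathcal D_1^\star=\alpha\mathcal P_1+\lambda\,\mathcal D|_R+(1-\alpha-\lambda)\,\mathcal D|_{X_-}.
$$
It gives $H_1$ mass $\alpha$, and its conditional distribution on $H_1$ is $\mathcal P_1$.

**Lemma 4.3.** *All these instances satisfy Assumptions 1 and 2.*

*Proof.* Only smoothness needs checking. The null distribution has density at most $4\le1/(4\sigma)$ relative to $\mathcal D$. So does $\mathcal D_1^\star$ outside $Q_j$.

Inside $Q_j$, use $\min\{1,a\}\le a^{1/q}$. Since $\mathcal D(R)\ge\kappa/2\ge(4\sigma\lambda)^q$,
$$
\mathcal D_1^\star(S\cap R)\le\lambda\min\Big\{1,\frac{\mathcal D(S)}{\mathcal D(R)}\Big\}\le\frac{\mathcal D(S)^{1/q}}{4\sigma}.
$$
The set $Q_j\setminus R$ has true mass $2\alpha\lambda\kappa$ and reference mass $v$. Since $W\le2/\beta$,
$$
\mathcal D_1^\star(S\cap Q_j\setminus R)\le2\alpha\lambda\kappa\min\Big\{1,\frac{2\mathcal D(S)}v\Big\}
\le4\alpha\lambda\kappa\Big(\frac{\mathcal D(S)}v\Big)^{1/q}\le\frac{\mathcal D(S)^{1/q}}{2\sigma}.
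$$
The three contributions sum to at most $\mathcal D(S)^{1/q}/\sigma$. $\square$

**Lemma 4.4 (Learning Implies Distinguishing).** *Fix a distribution over patterns, and suppose an algorithm learns all the instances above. Then for some $j$, the law of its output on the null instance has total variation distance at least $2/9$ from the law of its output on cell $Q_j$ with a random pattern.*

*Proof.* If $\widehat H$ has error at most $\varepsilon$ on the null instance, then $\mathcal D|_{X_0}(\widehat H^c)\le1/16$. By Markov's inequality, the event
$$F_j=\{\mathcal D|_{Q_j}(\widehat H^c)\le3/8\}$$
then holds for at least $5/6$ of the cells. So some $F_j$ has probability at least $\frac23\cdot\frac56=\frac59$ on the null instance.

For every pattern on that cell, $F_j$ implies $\mathcal D|_R(\widehat H)\ge1/4$. The error is then at least $\lambda/4>\varepsilon$. Hence $F_j$ has probability at most $1/3$ on each such planted instance. $\square$

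*Proof of Theorem 3.2.* Take $k=b$. On the cube, $\mathbf 1_{H_0}$ and $\mathbf 1_{H_0\setminus Q_j}$ are $\{0,1\}$-valued polynomials of degree at most $b$. The first represents the null target exactly.

For a planted target, $\mathbf 1_{H_0\setminus Q_j}$ has error $v$ under $\mathcal D$ and error $2\alpha\lambda\kappa$ under $\mathcal D_1^\star$. The polynomial $\mathbf 1_{H_0}$ equals $1$ on $H_1$ and has error at most $\kappa$ under $\mathcal D$. By (3), every instance satisfies each of (I), (II), and (III) with $c=256$.

Let $A$ be a uniformly random subset of $\{\pm1\}^{d-b}$ of size $v2^d$, and let $W=\mathbf 1_A/\beta$. The null and planted samples differ only in the $y$-coordinates of the points that land in $Q_j$. In both experiments, if these coordinates are distinct, they form a uniformly random tuple of distinct points. With $n$ positive samples, a collision has probability at most $n^2/(v2^d)$ in either experiment. This bounds the total variation distance, so Lemma 4.4 gives $n^2\ge\frac29v2^d$. $\square$

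### 4.3 Proof of Theorem 3.3 (Gaussian Surface Area)

The upper bound follows from Fact 2.2 and Theorem 3.1(I) with $C=0$. For the lower bound, we build patterns that match many Gaussian moments and have small surface area.

Set $\omega=\Gamma/(4rv)$. Since $v\le2^{-r-3}$, we have $\omega\ge2^{r+3}/r\ge\max\{16,r\}$. Let $\ell\ge1$ be the largest integer with $K_0\ell\log\ell\le\omega^2$, where $K_0$ is a large absolute constant. By (3) and $r\le\log_2(1/v)$,
$$\ell=\Omega(\omega^2/\log\omega)=\widetilde\Omega(k^\star).$$
Let $A_0=\{t\in\mathbb R:\sin(\omega t)\ge0\}$, which has Gaussian measure $1/2$.

**Lemma 4.5 (Exact Moment Matching).** *There is a density $w\le2+1/r$ relative to $\mathcal N(0,1)$ that vanishes outside $A_0$, such that $w-1$ is orthogonal to every polynomial of degree less than $\ell$.*

*Proof.* Let $s=2\cdot\mathbf 1_{A_0}-1$. If $\ell=1$, take $w=1+s$. Otherwise, let $u$ be a polynomial of degree less than $\ell$.

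The projection of $e^{iat}$ onto Hermite degrees less than $\ell$ has squared norm
$$e^{-a^2}\sum_{n<\ell}\frac{a^{2n}}{n!}\le2^\ell e^{-a^2/2}.$$
The series $s(t)=\frac4\pi\sum_{n\text{ odd}}\sin(n\omega t)/n$ converges boundedly almost everywhere. Summing over its terms gives
$$|\mathbb E[su]|\le2^\ell e^{-\omega^2/4}\|u\|_2 .$$
By Fact 2.3, $|u|\ge(4K_1\ell)^{-\ell}\|u\|_2$ outside a set of measure $1/4$. Hence $\mathbb E[|u|\mathbf 1_{A_0}]\ge\frac14(4K_1\ell)^{-\ell}\|u\|_2$. For $K_0$ large enough,
$$
|\mathbb E[su]|\le e^{-\omega^2/8}\,\mathbb E[|u|\mathbf 1_{A_0}]\le\tfrac1r\,\mathbb E[|u|\mathbf 1_{A_0}].
$$
By Hahn–Banach in $L_1(A_0)$, there is a function $s'$ supported on $A_0$ with $|s'|\le1/r$ and $\mathbb E[s'u]=\mathbb E[su]$ for all such $u$. Take $w=1+s-s'$. It is non-negative, and the choice $u=1$ shows that it has mean $1$. $\square$

Let $V=(V_1,\dots,V_r)$ be a uniformly random orthonormal frame in $\mathbb R^{d-b}$. Define
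$$
A=\{y:V^\top y\in A_0^r\},\qquad W_V(y)=\prod_{i=1}^rw(\langle V_i,y\rangle).
$$
Then $\nu(A)=\beta$ and $W_V\le(2+1/r)^r\le2/\beta$, so this is a pattern.

**Step A (Surface area).** The boundary points of $A_0$ are $\pi/\omega$ apart, so $A_0$ has surface area at most $\omega/\pi+1\le\omega$. Thus $A$ has surface area at most $r\omega2^{1-r}=2r\omega\beta$. The boundary of $H_1$ lies in the union of $\partial X_-$, $\partial Q_j$, and $Q_j\cap\{y\in\partial A\}$. These contribute at most $1$, $1$, and $2r\omega v=\Gamma/2$, respectively. So $H_1$, and likewise $H_0$, has surface area at most $\Gamma$.

**Step B (Correlations).** Put $G_V=W_V-1$. It has no Hermite components of degree less than $\ell$, and $\|G_V\|_2^2\le2/\beta$. Let $T_n$ be the normalized degree-$n$ Hermite coefficient tensor of $w^{\otimes r}$. For an independent frame $V'$,
$$
|\langle G_V,G_{V'}\rangle|=\Big|\sum_{n\ge\ell}\big\langle T_n,(V^\top V')^{\otimes n}T_n\big\rangle\Big|
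\le\frac2\beta\,\|V^\top V'\|_{\rm op}^\ell .
$$
Each entry of $V^\top V'$ has $2\ell$-th moment at most $(2\ell/(d-b))^\ell$. Minkowski's inequality then gives $\mathbb E\|V^\top V'\|_F^{2\ell}\le(2\ell r^2/(d-b))^\ell$.

The operator norm of $\mathbb E[G_V\otimes G_V]$ is at most its Hilbert–Schmidt norm. Hence every $\phi$ with $\|\phi\|_{L_2(\nu)}\le1$ satisfies
$$
\mathbb E_V\langle\phi,G_V\rangle^2\le\big(\mathbb E\langle G_V,G_{V'}\rangle^2\big)^{1/2}
\le\rho:=\frac2\beta\Big(\frac{2\ell r^2}{d-b}\Big)^{\ell/2}. \tag{4}
$$

**Step C (Queries).** Fix a cell $Q_j$. For a query $\varphi$,
$$\mathbb E_{\mathcal P_1}\varphi-\mathbb E_{\mathcal P_0}\varphi=\mathcal P_0(Q_j)\,\langle\phi,G_V\rangle,$$
where $\phi(y)\in[-1,1]$ is the average of $\varphi(z,y)$ over the $z$ in the cell. By (4), this difference exceeds $\tau$ in absolute value with probability at most $\rho/\tau^2$.

Let the oracle answer queries to $\mathcal D$ exactly. Let it answer queries to the positive distribution by $\mathbb E_{\mathcal P_0}\varphi$ whenever that is within tolerance. Fix the learner's coins and take a union bound over the queries of its null run. The null and planted runs differ with probability at most $m\rho/\tau^2$. Lemma 4.4 gives $m/\tau^2\ge2/(9\rho)$, which is at least $d^{\ell/3}$ for large $d$. $\square$

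### 4.4 Proof of Theorem 3.4 (Reductions to Agnostic Learning)

**Part 1 (SQ learners).** Set $\eta=\sigma\varepsilon/2$ and $M=2/(\alpha\sigma\varepsilon)$. We maintain a set $S$, initially $\mathcal X$, and define
$$
\Phi_S(G)=\mathcal D(S\setminus G)-\tfrac2\varepsilon\,\mathcal P^\star(G^c).
$$
The density $w=d\mathcal P^\star/d\mathcal D$ is at most $1/(\alpha\sigma)$. So there is a labeled distribution with marginal exactly $\mathcal D$ and
$$
\mathbb E[y\mid x]=\big(\tfrac2\varepsilon w(x)-\mathbf 1_S(x)\big)/M .
$$
We can answer statistical queries to it without knowing $w$. Write a query as $\varphi_0(x)+y\varphi_1(x)$ with $|\varphi_0|,|\varphi_1|\le1$. Its expectation is
$$
\mathbb E_{\mathcal D}\varphi_0+\big(\tfrac2\varepsilon\mathbb E_{\mathcal P^\star}\varphi_1-\mathbb E_{\mathcal D}[\mathbf 1_S\varphi_1]\big)/M,
$$
and each term can be estimated from fresh samples.

Predicting $+1$ exactly on $G$ has error equal to a constant minus $\Phi_S(G)/M$. A successful run of the learner therefore returns $G$ with
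$$
\Phi_S(G)\ge\Phi_S(H^\star)-M\xi=\mathcal D(S\setminus H^\star)-\eta/4 .
$$

In each round, run the learner $O(\log(1/(\eta\delta)))$ times and estimate $\Phi_S$ for each output within $\eta/4$. If some output $G$ has estimate greater than $\eta/2$, replace $S$ by $S\cap G$. Otherwise return $S$.

Suppose all estimates are accurate and every round contains a successful run. Each update removes $\mathcal D$-mass at least $\eta/4+\frac2\varepsilon\mathcal P^\star(G^c)$. The removed sets are disjoint, so there are at most $4/\eta$ updates, and $\mathcal P^\star(S^c)\le\varepsilon/2$. At termination, $\mathcal D(S\setminus H^\star)\le\eta$. The error is thus at most $\varepsilon/2+\eta/\sigma=\varepsilon$. Hoeffding's inequality and a union bound give the stated confidence in polynomial time.

**Part 2 (General learners).** We construct a valid agnostic learner that reveals a concept only when it is shown an excess of points outside that concept.

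*The learner.* Let $\{H_s\}$ be any $2^d$ subsets of the cube, each of mass $1/2$. Given $m$ labeled examples, let $Z$ be the set of distinct points labeled $-1$. Say that the sample *exposes* a set $H$ if $m>2^{d/4}$ or
$$
|Z\setminus H|-|Z\cap H|\ge2\sqrt{dm}. \tag{5}
$$
The learner minimizes empirical error over the two constant hypotheses and the exposed $H_s$. It returns a constant or an index, breaking ties in a fixed order.

*Validity.* Let $\chi_s=2\cdot\mathbf 1_{H_s}-1$, and consider an i.i.d. sample with marginal $\mathcal D$. With probability $1-2^{-\Omega(d)}$, all of the following hold:

- every empirical error is within $O(\sqrt{d/m})$ of the true error;
- $|\sum_i\chi_s(x_i)|\le2\sqrt{dm}$ for every $s$;
- if $m\le2^{d/4}$, the sample points are distinct.

Every unexposed $H_s$ then satisfies
$$
\sum_iy_i\chi_s(x_i)=\sum_i\chi_s(x_i)-2\sum_{x\in Z}\chi_s(x)\le6\sqrt{dm}.
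$$
Its empirical error is therefore at least $1/2-3\sqrt{d/m}$. One of the constants has empirical error at most $1/2$. So the learner has excess error $O(\sqrt{d/m})$.

*The lower bound.* Let $B=2^{d/8}$. Draw $H^\star$ and $2^d$ sets $H'_s$ independently and uniformly among sets of mass $1/2$. Draw a uniform index $s^\star$. In the *ideal* experiment, the oracles use the class $\{H'_s\}$. In the *real* experiment, $H^\star$ replaces $H'_{s^\star}$. In both, the positive samples are uniform on $H^\star$.

Draw $\lfloor B\rfloor$ samples of each kind, the test point, and the reduction's coins in advance. Condition on these and on $\{H'_s\}$, which fixes the ideal run. The index $s^\star$ is still uniform. The set $H^\star$ is uniform among sets of mass $1/2$ containing the positive samples. Every other point lies outside $H^\star$ with probability between $1/2$ and $1/2+B2^{-d}$.

The two runs agree unless one of two events occurs in the ideal run.

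1. The index $s^\star$ is evaluated or is returned by the learner. This has probability at most $B2^{-d}$.
2. Some submitted sample exposes $H^\star$. For one sample, the known positives only decrease the left side of (5). The other points contribute a sum with mean at most $2mB2^{-d}\le1$. By Hoeffding's inequality for sampling without replacement, (5) has probability at most $e^{-d/2}$. The total probability is at most $Be^{-d/2}$.

In the ideal run, the test point is outside the positive sample with probability at least $1-B2^{-d}$. The prediction is then wrong with probability at least $1/2-B2^{-d}$. So the real run errs with probability at least $1/2-2^{-\Omega(d)}$. Averaging fixes a class and a target. $\square$

## 5 Application to Arbitrary Reference Distributions

A reference obtained from corrupted or pooled data need not admit good approximating polynomials. If $g\ge0$, however, Lemma 4.2 involves only $\mathcal D^\star$. It also asks for high accuracy only on the positives. For functions of halfspaces, this makes the degree polylogarithmic in $1/\sigma$ and $1/\alpha$, and polynomial in $q$.

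**Corollary 5.1.** *Let $K\ge1$. Suppose that under $\mathcal D^\star$, every unit projection $\langle w,x\rangle$ has density at most $K$ and satisfies $\mathbb E|\langle w,x\rangle|^m\le(K\sqrt m)^m$ for all $m\ge1$. Let $H^\star$ be any Boolean function of $t$ halfspaces, and let $\varepsilon,\delta\in(0,1/2)$. Under Assumptions 1 and 2, with no other condition on $\mathcal D$, Algorithm 1 has error at most $\varepsilon$ with probability $1-\delta$ for some*
$$
k=O\!\Big(\frac{K^4t^4q^2}{\varepsilon^2}\log^2\frac t{\alpha\sigma\varepsilon}\Big).
$$
*Its running time is $(d+1)^{O(k)}\log(1/\delta)$.*

*Proof.* Put $\theta=\alpha\varepsilon\gamma/13500$. It suffices to find $g\ge0$ satisfying (1) and $\mathbb E_{\mathcal D^\star}[g\,h^\star]\le\theta$, since the latter implies (2). Set $\eta=\sqrt\theta/(4t)$ and $a=\varepsilon/(12Kt)$.

For $\rho\ge a$, there is a polynomial $s$ of degree at most $\ell=\lceil K_2(\rho/a)\log_2(1/\eta)\rceil$, with $K_2\ge1$ absolute, such that
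$$
0\le s\le1\text{ on }[-2\rho,2\rho],\qquad s\le\eta\text{ on }[-2\rho,0],\qquad s\ge1-\eta\text{ on }[a,2\rho].
$$
This is the standard construction of [DGJSV10]. By Jackson's theorem, approximate within $1/8$ the ramp rising from $1/8$ to $7/8$ on $[0,a]$. Then compose with $u\mapsto\Pr[\mathrm{Bin}(n,u)>n/2]$ for $n=O(\log(1/\eta))$.

Choose $\rho=256K_2K^2(t/a)\log_2(1/\eta)$ and $k=2t\ell$. Then $k\le\rho^2/(64K^2)$, which gives the stated bound on $k$. Also $2^{-k}\le\eta^2$.

Write the halfspaces as $z_i(x)=\langle w_i,x\rangle-b_i\ge0$ with unit $w_i$, and let $Y=\max_i|\langle w_i,x\rangle|$. Halfspaces with $|b_i|>\rho$ are constant on $\{Y\le\rho\}$. Fix them to those values, and let $F$ be the resulting $\{0,1\}$-valued function of the remaining signs. Define
$$
g(x)=\Big(\sum_{\pi:F(\pi)=0}\ \prod_is(\pi_iz_i(x))\Big)^2,
$$
where $\pi$ ranges over sign vectors for the remaining halfspaces. Its degree is at most $k$.

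Suppose $Y\le\rho$. If $x\in H^\star$, its own sign vector is absent from the sum, so
$$g\le((1+\eta)^t-1)^2\le(2t\eta)^2=\theta/4.$$
If $x\notin H^\star$ and all $|z_i|\ge a$, then $g\ge(1-\eta)^{2t}\ge1/2$.

Suppose $Y>\rho$. The Chebyshev growth bound gives $|s(\pm z_i)|\le(2Y/\rho)^\ell$, so $g\le(4Y/\rho)^k$. By the moment assumption,
$$
\mathbb E(4Y/\rho)^k\le t\,(4K\sqrt k/\rho)^k\le t2^{-k}\le\theta/2 .
$$
This also bounds $\Pr[Y>\rho]$. Hence $\mathbb E_{\mathcal D^\star}[g\,h^\star]\le\theta$, and the left side of (1) is at most $2aKt+\theta/2\le\varepsilon/3$. $\square$

For example, the reference may be $\sigma\mathcal D^\star+(1-\sigma)\mathcal B$ for an arbitrary distribution $\mathcal B$. It may also be the uniform mixture of $L$ candidate references, one of which is valid, which replaces $\sigma$ by $\sigma L^{-1/q}$. The efficient algorithm of [LMZ26a] avoids this mixture because approximability under it can fail. Condition (II) and Corollary 5.1 apply to it directly.
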